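\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tmu}{\tilde\mu}

\begin{document}
\title{On the Optimal Global Convergence of Momentum Policy Gradient\\ under Hadamard Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy gradient under the Hadamard parameterization is known to converge on tabular MDPs at an $O(1/k)$ rate, and eventually at a linear rate. Both guarantees depend on an uncontrolled quantity: the smallest probability that the iterates ever give to the optimal actions. We show that momentum removes this quantity and also accelerates the method. If heavy-ball momentum is left undamped and is reset after a random travelled distance, then the last iterate has expected error $O(\log^2(|\calA|k)/k^2)$ for every $k$. The constant is polynomial in the horizon and in $1/\min_s\mu(s)$, and depends on nothing else. The step size is constant, and no regularizer, preconditioner or additive noise is used. For large action sets we prove a matching $\Omega(\log^2|\calA|/k^2)$ lower bound, which covers arbitrary step sizes, momentum and natural gradients under this parameterization. The upper bound rests on an approximate conservation of energy that holds separately in each state.
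\end{abstract}

\section{Introduction}
Policy gradient (PG) methods solve reinforcement learning problems by running a first order method on the parameters of a policy. Their basic theoretical model is a Markov decision process (MDP) $(\calS,\calA,P,r,\gamma,\mu)$ with finite state and action sets, transition probabilities $P(s'|s,a)$, rewards $r(s,a)$, discount factor $\gamma\in[0,1)$ and initial distribution $\mu$. A policy $\pi$ has the value functions
\[
V^\pi(s)=\E\Big\{\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s,\pi\Big\},\qquad
Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s'),
\]
and the task is to maximize $V^\pi(\mu)=\sum_s\mu(s)V^\pi(s)$.

This objective is not concave, and the speed of PG depends strongly on the parameterization. Softmax PG converges at an $O(1/k)$ rate \cite{MeiSoftmax}, but the constant involves the smallest probability of an optimal action along the whole trajectory. That constant can be enormous: reaching a fixed accuracy may take $|\calS|^{2^{\Omega(1/(1-\gamma))}}$ iterations \cite{LiExp}.

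\subsection{Motivation}
Following work on optimization over the simplex \cite{LMY}, Liu, Chen and Wei \cite{LCW} studied Riemannian gradient ascent under the Hadamard parameterization
\begin{equation}\label{eq:had}
\pi_\theta(a|s)=\theta_{s,a}^2,\qquad \|\theta_s\|=1\quad\text{for all }s\in\calS .
\end{equation}
Their method, Hadamard PG, is equivalent to escort PG \cite{MeiEscort} with exponent two. They proved that its error is $O(1/(\lambda k))$, and that it converges linearly after a number of iterations proportional to $1/\lambda$. Here
\[
\lambda=\inf_{k\ge0}\min_{s}\pi^k(\calA_s^*|s),
\]
where $\calA_s^*$ is the set of optimal actions at $s$. Their analysis shows that $\lambda>0$ but gives no quantitative bound, so it does not yield a complexity guarantee; see also the comparison in \cite{Labbi}. They close by asking for an accelerated version of the method.

Two questions arise. Can a simple gradient method on the spheres \eqref{eq:had} solve every MDP in polynomially many iterations? What is the best rate that such a method can have?

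Our starting point is a feature of the Hadamard gradient: its $(s,a)$ entry is $\theta_{s,a}$ times a positive multiple of the advantage of $a$. Under gradient ascent, an optimal action that temporarily looks bad therefore loses probability exponentially fast. Under undamped momentum the same coordinate follows an equation of the form $\ddot x=qx$. When $q<0$ it oscillates through zero and keeps its amplitude. When $q>0$ it grows at the rate $\sqrt q$, instead of $q$. The first effect should remove $\lambda$ and the second should accelerate. The difficulty is that $q$ changes with the policy at all states, and the values no longer improve monotonically.

\subsection{Main contributions and related work}
We answer both questions. Let $\chi=1/((1-\gamma)\min_s\mu(s))$. Started from the uniform policy, Hadamard PG with momentum and random resets finds an $\epsilon$-optimal policy with high probability in
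\[
\mathrm{poly}(\chi)\cdot\frac{\log(|\calA|/\epsilon)}{\sqrt\epsilon}
\]
iterations, and its last iterate converges at the corresponding rate. The step size lies in the range used in \cite{LCW}. The algorithm needs no knowledge of $\epsilon$, and no gap or uniqueness assumption is made. A lower bound shows that, for fixed $\gamma$ and $\mu$ and large action sets, the rate is optimal up to a constant factor, including the logarithm. Table~\ref{tab} compares these results with earlier ones.

\begin{table}[ht]
\centering
\caption{Sublinear bounds on the error after $k$ iterations, for exact gradients and uniform initialization. The upper bounds use constant or nearly constant step sizes.}\label{tab}
\vspace{0.15cm}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
\hline
Algorithm & Rate & Constant\\ \hline
Projected PG \cite{Xiao} & $O(1/k)$ & polynomial in $\chi$ and $|\calA|$\\
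Softmax natural PG \cite{AKLM} & $O(1/k)$ & polynomial in $\frac1{1-\gamma}$ and $\log|\calA|$\\
Softmax PG \cite{MeiSoftmax} & $O(1/k)$ & depends on the trajectory\\
Softmax PG with Nesterov momentum \cite{APG} & $\tilde O(1/k^2)$ & depends on the trajectory\\
Hadamard PG \cite{MeiEscort,LCW} & $O(1/k)$ & depends on the trajectory\\ \hline
\textbf{Algorithm~\ref{alg} (this paper)} & $O(\log^2(|\calA|k)/k^2)$ & polynomial in $\chi$\\
\textbf{Lower bound under \eqref{eq:had} (this paper)} & $\Omega(\log^2|\calA|/k^2)$ & $\frac1{1-\gamma}$\\ \hline
\end{tabular}
\end{table}

\paragraph{Convergence of policy optimization.}
The closest earlier result is that of Chen, Huang, Lee and Hsieh \cite{APG}. They prove an $\tilde O(1/k^2)$ rate for softmax PG with Nesterov momentum, assuming unique optimal actions. Their argument shows that the iterates enter a nearly concave region after finitely many steps, and gives no polynomial bound on that time. Among the published guarantees for a fixed step size that we know, those with polynomial constants and no dependence on a gap are $O(1/k)$ at best. For natural PG with a standard fixed step size this order is tight in finite-horizon MDPs \cite{BK}. Instance-dependent linear rates are given in \cite{LLW}, and polynomial bounds obtained through regularization in \cite{AKLM,Labbi}. Policy iteration and policy mirror descent with growing step sizes converge linearly \cite{Xiao}, and we do not improve on them. They are not gradient methods under \eqref{eq:had}, where our lower bound rules out such a gain from large steps.

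\paragraph{Momentum with resets.}
Running the heavy ball \cite{Polyak} without friction and resetting its velocity is an established idea \cite{Teel,WangHD}. Fu and Wibisono \cite{FW} showed that random reset times give accelerated rates for convex functions. Li and Lin \cite{LiLin} restart according to the distance travelled in order to find stationary points of nonconvex functions. Our reset rule combines these two ideas. Stationarity is not enough here, because every deterministic policy is a critical point under \eqref{eq:had}. In general, gradient descent can need exponential time to pass a sequence of saddle points \cite{Du}, and the accelerated method of \cite{JNJ} escapes them with added noise and negative curvature steps. With a single state our objective is a Rayleigh quotient. In that case momentum is known to help \cite{WA}, and $\log^2|\calA|/k^2$ is the classical rate of the Lanczos method \cite{KW}. Our upper bound extends this rate to all MDPs. Our lower bound adapts the classical Chebyshev argument for Krylov methods; see \cite{SER} for oracle lower bounds for eigenvector computation.

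\subsection{More Notations and Organization}
\paragraph{Values and advantages.}
The advantage function is $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. We write $V^*,Q^*$ for the optimal values and $\calA_s^*=\arg\max_aQ^*(s,a)$. The \emph{error} of $\pi$ is $V^*(\mu)-V^\pi(\mu)$. If non-optimal actions exist, $\Delta$ is the minimum of $V^*(s)-Q^*(s,a)$ over all $s$ and $a\notin\calA_s^*$.

\paragraph{Visitation weights.}
Put $H=1/(1-\gamma)$ and $\tmu=\min_s\mu(s)$, so that $\chi=H/\tmu\ge|\calS|$. Define
\[
w^\pi(s)=\sum_{t\ge0}\gamma^t\,\PP\{s_t=s\mid s_0\sim\mu,\pi\}.
\]
Then $\tmu\le w^\pi(s)\le H$ and $\sum_sw^\pi(s)=H$.

\paragraph{Other conventions.}
The norm $\|\cdot\|$ is Euclidean, $\odot$ is the entrywise product, and $x_+=\max\{x,0\}$. A superscript $k$ refers to the policy $\pi^k=\pi_{\theta^k}$. The letters $C,C_1,C_2$ denote absolute constants, and $C$ may change from line to line. In the proofs, $O(x)$ is a quantity of absolute value at most $Cx$. Ratios such as $\sin\omega/\omega$ are extended by continuity.

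\medskip
Section~\ref{sec:main} gives the algorithm and the results. Section~\ref{sec:proofs} derives the results from a list of lemmas, which are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:disc} discusses open questions.

\section{Main results}\label{sec:main}
\subsection{Algorithm}
As computed in \cite{LCW}, the Riemannian gradient of $V^{\pi_\theta}(\mu)$ on the product of spheres is
\begin{equation}\label{eq:grad}
g_{s,a}=2\,w^{\pi_\theta}(s)\,A^{\pi_\theta}(s,a)\,\theta_{s,a},
\end{equation}
and Hadamard PG is the update $\theta_s\leftarrow(\theta_s+\eta g_s)/\|\theta_s+\eta g_s\|$. To carry a velocity from one iterate to the next, we move along great circles. For a tangent vector $v$ at $\theta$, let
\[
\Gamma_t(\theta,v)_s=\cos(t\|v_s\|)\,\theta_s+\frac{\sin(t\|v_s\|)}{\|v_s\|}\,v_s,
\]
and let $\dot\Gamma_t$ be the derivative in $t$.

Algorithm~\ref{alg} accumulates gradients without damping until it has used up a random distance budget. It then shortens its last step by a random factor and discards the velocity. Each iteration uses one gradient, and each reset uses two random numbers.

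\begin{algorithm}[ht]
\caption{Hadamard PG with momentum and random resets}\label{alg}
\KwIn{step size $\eta$, maximal budget $B$, parameters $\theta^0$ with $\|\theta^0_s\|=1$ for all $s$}
Set $p^0=0$ and draw $\ell\sim\mathrm{Unif}(0,B)$\;
\For{$k=0,1,2,\dots$}{
Compute $g^k$ by \eqref{eq:grad}, set $v^k=p^k+\eta g^k$ and $\ell\leftarrow\ell-\|v^k\|$\;
\eIf{$\ell>0$}{
$\theta^{k+1}=\Gamma_1(\theta^k,v^k)$ and $p^{k+1}=\dot\Gamma_1(\theta^k,v^k)$\;
}{
Draw $\sigma\sim\mathrm{Unif}(0,1)$ and a new $\ell\sim\mathrm{Unif}(0,B)$, independently\;
$\theta^{k+1}=\Gamma_\sigma(\theta^k,v^k)$ and $p^{k+1}=0$\;
}}
\end{algorithm}

\subsection{Theoretical results}
The following assumptions are in force throughout. The first two are those of \cite{LCW}.

\begin{assumption}[Bounded Reward] All rewards lie in $[0,1]$.\end{assumption}
\begin{assumption}[Sufficient Exploration] $\tmu>0$.\end{assumption}
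\begin{assumption}[Initialization] $\lambda_0:=\min_s\max_{a\in\calA^*_s}\pi^0(a|s)>0$.\end{assumption}

Unlike $\lambda$, the number $\lambda_0$ involves only the initial policy. It equals $1/|\calA|$ for the uniform policy.

\begin{theorem}[Polynomial Iteration Complexity]\label{thm:hit}
There are absolute constants $c_0,C>0$ with the following property. Let $0<\eta\le(1-\gamma)^2/4$ and $0<B\le c_0\chi^{-3}$, and put
\[
K_1=\chi\log(1/B),\qquad K_2=K_1^3/B^2 .
\]
For any $\epsilon\in(0,H]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies $V^*(\mu)-V^k(\mu)\le\epsilon$ for some
\begin{equation}\label{eq:hit}
k\le k(\epsilon,\delta):=\frac{C}{\sqrt{\eta\epsilon}}\Big(K_1\log\frac1{\lambda_0}+K_2\log\frac{2H}{\epsilon\delta}\Big).
\end{equation}
\end{theorem}

\begin{theorem}[Accelerated Last-Iterate Convergence]\label{thm:last}
With $\eta$ and $B$ as in Theorem~\ref{thm:hit}, for every $k\ge1$,
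\[
\E\Big\{\sup_{i\ge k}\big(V^*(\mu)-V^i(\mu)\big)\Big\}\le\frac{C\big(K_1\log(1/\lambda_0)+K_2\log(2k)\big)^2}{\eta\,k^2}.
\]
In particular, $V^k(\mu)\to V^*(\mu)$ almost surely.
\end{theorem}

\begin{remark}
For $B=c_0\chi^{-3}$ we have $K_1=O(\chi\log(2\chi))$ and $K_2=O(\chi^9\log^3(2\chi))$. We have not optimized these exponents. The parameters $\eta$ and $B$ depend only on $\gamma$ and $\tmu$.
\end{remark}

Theorem~\ref{thm:hit} also lets one reach the linear regime of \cite{LCW} in polynomial time, given a lower bound on $\Delta$.

\begin{corollary}[Linear Convergence after a Polynomial Burn-in]\label{cor:lin}
Suppose that non-optimal actions exist. Run Algorithm~\ref{alg} for at least $k(\tmu\Delta/2,\delta)$ iterations, and start Hadamard PG with step size $\eta$ from the iterate of largest value. With probability at least $1-\delta$, the error after $k$ further iterations is at most $H^2(1-\eta\tmu\Delta)^{2k}$ for all $k\ge0$.
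\end{corollary}

\subsection{Optimality of the rate}
Call an algorithm under \eqref{eq:had} a \emph{span method} if it starts from $\theta^0_{s,a}=|\calA|^{-1/2}$ and
\[
\theta^k_s\in\mathrm{span}\{\theta_s^0,g_s^0,\dots,g_s^{k-1}\}\qquad\text{for all $k$ and $s$}.
\]
The coefficients may be random, may differ between states, and may depend on the whole MDP. The class contains Algorithm~\ref{alg} and Hadamard PG with any step sizes and momentum. It also contains the natural gradient variant proposed in \cite{LCW}, since the Fisher information is a multiple of the identity on the tangent space of each sphere.

\begin{theorem}[Lower Bound]\label{thm:low}
Fix $\calS$, $\mu$, $\gamma$ and $k\ge1$, and let $|\calA|\ge(2k+2)^2$. There is an MDP on which every span method satisfies
\[
\min_{i\le k}\big(V^*(\mu)-V^i(\mu)\big)\ge\frac{H}{160}\min\Big\{1,\frac{\log^2|\calA|}{k^2}\Big\}.
\]
\end{theorem}

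In this range $\log(2k)\le\log|\calA|$. So for fixed $\gamma$ and $\mu$, the best worst-case expected error of a span method is $\Theta(\min\{1,\log^2|\calA|/k^2\})$, and Algorithm~\ref{alg} attains it.

\begin{remark}
Without momentum, the step sizes of \cite{LCW} cannot give a uniform rate better than $1/k$. Take absorbing states and two actions with rewards $1$ and $1-\frac1{2k}$. One step of Hadamard PG multiplies the odds of the better action by at most $(1+1/k)^2$. After $k$ steps from the uniform policy the odds are at most $e^2$, so the error is at least $H/(17k)$.
\end{remark}

\section{Proofs}\label{sec:proofs}
We begin with notation for the analysis and the lemmas it needs. We use $\eta H^2\le1/4$, $|A^\pi|\le H$ and $\chi B\le\chi^3B\le c_0$ without comment. The constants $C,C_1,C_2$ do not depend on $c_0$, which is chosen last and small enough.

\begin{lemma}[Performance difference lemma \cite{KL}]\label{lem:pdl}
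For policies $\pi,\pi'$ let $\phi_s=\sum_a\pi'(a|s)A^\pi(s,a)$. Then
\[
V^{\pi'}(\mu)-V^\pi(\mu)=\sum_sw^{\pi'}(s)\phi_s,\qquad
\tmu\,\|V^{\pi'}-V^\pi\|_\infty\le\sum_sw^{\pi'}(s)|\phi_s|.
\]
\end{lemma}

\begin{lemma}[Stability of the weights]\label{lem:w}
If $\theta$ and $\theta'$ are joined by a piecewise smooth path of length $L$ in the product of spheres, then $|\log w^{\pi_\theta}(s)-\log w^{\pi_{\theta'}}(s)|\le2\chi L$ for all $s$.
\end{lemma}

\paragraph{A potential.}
Choose $a_s^*\in\calA_s^*$ with $\pi^0(a_s^*|s)\ge\lambda_0$, and let $\pi^*$ be the optimal policy that plays these actions. Define
\[
\alpha_s=\sqrt{\frac{w^{\pi^*}(s)}{H|\calS|}},\qquad W(\theta)=\prod_s|\theta_{s,a_s^*}|^{-\alpha_s/2}.
\]
Since $\sum_s\alpha_s^2=1/|\calS|$, we have $\sum_s\alpha_s\le1$. Thus $W\ge1$ everywhere, and $W\le1/\lambda_0$ at the initial point. The function $\log W$ is a reweighted form of the KL potential used for natural PG in \cite{AKLM}.

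\paragraph{One epoch.}
The resets divide a run into \emph{epochs}. To study one epoch, we condition on its starting point and relabel that point $\theta^0$. We assume that $W(\theta^0)<\infty$ and that the error $E$ of $\theta^0$ is positive, and we put
\[
m=\sqrt{\eta E}\le 1/2 .
\]
Within an epoch, $\theta^k,p^k,v^k$ denote the deterministic sequences obtained if no reset ever occurs. We interpolate by $\theta(k+\sigma)=\Gamma_\sigma(\theta^k,v^k)$ for $\sigma\in[0,1]$, and write $V^t,w^t$ for the values and weights at $\theta(t)$. Let
\[
h_k=\|v^k\|,\qquad h_{-1}=0,\qquad L_k=\sum_{i<k}h_i,\qquad R_k=\sum_{i\le k}h_i^3 .
\]
Note that $\|p^k\|=h_{k-1}$. Call $k$ \emph{admissible} if $L_k<B$. The epoch takes $n+1$ iterations and ends at $\theta(\tau)$, where $\tau=n+\sigma$, the variable $\sigma$ is uniform and independent of $n$, and
\begin{equation}\label{eq:law}
f_k:=\PP\{n=k\}=\frac{\min\{h_k,B-L_k\}}{B}\quad\text{for admissible $k$},\qquad f_k=0\quad\text{otherwise}.
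\end{equation}
The scaled length and the relative improvement of the epoch are
\[
z=(n+1)m,\qquad \xi=\frac{V^\tau(\mu)-V^0(\mu)}{E}.
\]
By \eqref{eq:grad}, each coordinate $x(t)=\theta_{s,a}(t)$ is continuous and satisfies
\begin{equation}\label{eq:osc}
\ddot x=-\omega_k^2x\ \text{ on }(k,k+1),\qquad \dot x(k+)=\dot x(k-)+q_kx(k),\qquad\dot x(0-)=0,
\end{equation}
with $\omega_k=\|v^k_s\|$ and $q_k=2\eta w^k(s)A^k(s,a)$.

The next lemma is the main structural fact. Part (b) says that the value of \emph{every} state changes only to second order in the speed. This keeps the coefficients in \eqref{eq:osc} nearly constant.

\begin{lemma}[Statewise energy balance]\label{lem:energy}
Suppose $h_0<B$. For every admissible $k$ and every $\sigma\in[0,1]$:
\begin{enumerate}
\item[(a)] $h_k\le\min\{5B,2m\}$, and hence $L_{k+1}\le6B$ and $R_k\le24Bm^2$;
\item[(b)] $\eta\tmu\,\|V^k-V^0\|_\infty\le h_kh_{k-1}+C\chi R_k$;
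\item[(c)] $\big|\eta\big(V^{k+\sigma}(\mu)-V^0(\mu)\big)-\tfrac12h_k^2-(\sigma-\tfrac12)\langle v^k-p^k,v^k\rangle\big|\le\tfrac12\sigma^2h_k^2+C\chi R_k$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Perturbed oscillator]\label{lem:osc}
Let $N\in\{1,2,\dots,\infty\}$ and let $x$ solve \eqref{eq:osc} on $[0,N)$ with $x(0)=1$ and $|q_0|\le1/2$. Put $e_k=|q_k-q_0|+\omega_k^2$. Suppose that $0<\zeta\le1/10$ and
\begin{equation}\label{eq:pert}
\sum_{k\in I}e_k\le\zeta+\zeta^2|I|\qquad\text{for every finite set $I$ of integers in $[0,N)$}.
\end{equation}
Then
\[
\int_0^N\exp\Big\{\Big(\tfrac1{24}\sqrt{(q_0)_+}-C_1\zeta\Big)t\Big\}\,|x(t)|^{-1/2}\,dt\le\frac C\zeta .
\]
\end{lemma}

\begin{lemma}[One-epoch change of the potential]\label{lem:pot}
Only finitely many $k$ are admissible, so the epoch ends. Moreover,
\[
\E\big\{e^{z/(24\chi)}\,W(\theta(\tau))\big\}\le B^{-2}\,W(\theta^0).
\]
\end{lemma}

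\begin{lemma}[One-epoch improvement]\label{lem:imp}
Every iterate of the epoch has error at most $CE$, and $\E\xi^2\le C\,\E\xi$. In particular $\E\xi\ge0$. If $Z\ge\chi$ and $\PP\{z\le Z\}\ge1/2$, then $\E\xi\ge B^2/(32Z^2)$.
\end{lemma}

A nonzero solution of \eqref{eq:osc} has only isolated zeros, and $\tau$ has a density. So a coordinate that is nonzero at the start of an epoch is almost surely nonzero at its end. The error is positive exactly when some non-optimal action has positive probability. Hence the assumptions $E>0$ and $W<\infty$ pass almost surely from each epoch to the next. If the initial error is zero, the algorithm never moves and there is nothing to prove.

\subsection{Proof of Theorem~\ref{thm:hit}}
An epoch that is likely to be short reduces the expected error by a fixed fraction. A long epoch reduces $\log W$ in proportion to its length, while any epoch raises $\log W$ by only $O(\log(1/B))$ on average. Since $W\ge1$, long epochs cannot take up much of the run.

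\begin{proof}[Proof of Theorem~\ref{thm:hit}]
Let $E_j$ and $W_j$ be the error and the potential at the start of epoch $j=0,1,\dots$, and let $z_j$ be its scaled length. Put
\[
Z=384K_1,\qquad\rho=\frac{B^2}{32Z^2},\qquad U=\log\frac{2}{\lambda_0\delta},\qquad
J=\Big\lceil\frac U2+\frac2\rho\log\frac{4H}{\delta^2\epsilon}\Big\rceil .
\]
Iterating Lemma~\ref{lem:pot} gives $\E\{W_J\exp(\sum_{j<J}z_j/(24\chi))\}\le B^{-2J}/\lambda_0$. By Markov's inequality and $W_J\ge1$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:sumz}
\sum_{j<J}z_j\le24\chi\big(U+2J\log(1/B)\big)\le24K_1(U+2J).
\end{equation}
On this event the number $J'$ of indices $j<J$ with $z_j>Z$ is at most $(U+2J)/16$.

Next let $Y_j=(E_{j+1}/E_j)^{1/2}\exp(-2\rho\mathbf 1[z_j>Z])$, and let $\E_j$ denote expectation given the history before epoch $j$. By the Cauchy--Schwarz inequality,
\[
(\E_jY_j)^2\le\E_j\{E_{j+1}/E_j\}\cdot\E_j\exp(-4\rho\mathbf 1[z_j>Z]).
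\]
Both factors are at most one. If $z_j\le Z$ has conditional probability at least $1/2$, the first factor is at most $1-\rho$ by Lemma~\ref{lem:imp}. Otherwise the second is at most $(1+e^{-4\rho})/2\le1-\rho$. Therefore $\E\prod_{j<J}Y_j\le e^{-\rho J/2}$. By Markov's inequality and $E_0\le H$, with probability at least $1-\delta/2$,
\[
E_J\le\frac{4H}{\delta^2}\exp(-\rho J+4\rho J').
\]
When both events hold, the exponent is at most $-\rho J/2+\rho U/4$, and so $E_J\le\epsilon$.

Let $j_*\le J$ be the first index with $E_{j_*}\le\epsilon$. The number of iterations before epoch $j_*$ is
\[
\sum_{j<j_*}\frac{z_j}{\sqrt{\eta E_j}}\le\frac{24K_1(U+2J)}{\sqrt{\eta\epsilon}},
\]
by \eqref{eq:sumz}. Since $K_1/\rho\le CK_2$, this is at most $k(\epsilon,\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:last} and Corollary~\ref{cor:lin}}
The values of the iterates are not monotone. To control the last iterate, we show that a power of the error is a supermartingale across epochs.

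\begin{proof}[Proof of Theorem~\ref{thm:last}]
For $y\ge0$ and $\beta\in(1,2]$, concavity gives $y^{\beta-1}\le1+(\beta-1)(y-1)$. Multiplying by $y$ and taking $y=1-\xi$ yields
\[
(1-\xi)^\beta\le1-\beta\xi+(\beta-1)\xi^2 .
\]
By Lemma~\ref{lem:imp}, there is therefore an absolute constant $\beta>1$ for which $E_j^\beta$ is a supermartingale. Let $j_*$ be the first index with $E_{j_*}\le\epsilon$. The maximal inequality gives $\PP\{\sup_{j\ge j_*}E_j>u\epsilon\}\le u^{-\beta}$ for $u\ge1$, so $\E\sup_{j\ge j_*}E_j\le C\epsilon$. By Lemma~\ref{lem:imp} again, the same bound holds for the supremum of the error over all iterates from epoch $j_*$ on.

Now take
\[
\epsilon=\frac{C'\big(K_1\log(1/\lambda_0)+K_2\log(2k)\big)^2}{\eta k^2},\qquad\delta=\frac\epsilon H,
\]
with $C'$ a large absolute constant. If $\epsilon\ge H$, the claim is trivial. Otherwise $H/\epsilon\le k^2$, so $\log\frac{2H}{\epsilon\delta}\le4\log(2k)$ and $k(\epsilon,\delta)\le k$. By the proof of Theorem~\ref{thm:hit}, epoch $j_*$ starts by iteration $k$ except with probability $\delta$. All errors are at most $H$, so the expectation in the theorem is at most $C\epsilon+H\delta=(C+1)\epsilon$.
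\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lin}]
We use the contraction of non-optimal probabilities, as in \cite{LCW}. With probability at least $1-\delta$, the starting policy has error at most $\tmu\Delta/2$, and hence $\|V^*-V^\pi\|_\infty\le\Delta/2$. With $\eta_s=2\eta w^\pi(s)$, a step of Hadamard PG multiplies $\pi(a|s)$ by $(1+\eta_sA^\pi(s,a))^2$ and divides by a normalizer that is at least one. Since $|\eta_sA^\pi|\le1/2$,
\[
\sum_a\pi(a|s)(1+\eta_sA^\pi(s,a))^2A^\pi(s,a)=\eta_s\sum_a\pi(a|s)A^\pi(s,a)^2(2+\eta_sA^\pi(s,a))\ge0 .
\]
So no state value decreases, and $\|V^*-V^\pi\|_\infty\le\Delta/2$ persists. Every non-optimal action then has $A^\pi(s,a)\le-\Delta/2$, and each step multiplies its probability by at most $(1-\eta\tmu\Delta)^2$. By Lemma~\ref{lem:pdl}, the error is at most $H^2\max_s\pi(\calA\setminus\calA_s^*|s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
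When all states are absorbing, the iterates of a span method are polynomials in the rewards. A polynomial of low degree cannot isolate one action among many.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $u=\min\{1,\log|\calA|/(4k)\}$ and $t_*=\cosh u$. Let $t_0>\dots>t_k$ be the points of $[-1,1]$ at which the Chebyshev polynomial $T_k$ takes the values $T_k(t_j)=(-1)^j$. Give one action $a^*$ the label $t(a^*)=t_*$. Give the other actions labels $t(a)\in\{t_0,\dots,t_k\}$, using each label at least $\lfloor(|\calA|-1)/(k+1)\rfloor\ge\sqrt{|\calA|}$ times. Let all states be absorbing, with $r(s,a)=(1+t(a))/(1+t_*)$.

Here $A^\pi(s,a)=r(s,a)-\sum_{a'}\pi(a'|s)r(s,a')$ is an affine function of $t(a)$. By \eqref{eq:grad} and induction, for each $s$ and $i\le k$ there is a polynomial $F$ of degree at most $i$ with $\theta^i_{s,a}=F(t(a))$. At $t_*$, the $j$th Lagrange basis polynomial for the nodes $t_0,\dots,t_k$ has sign $(-1)^j$. Hence
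\[
|F(t_*)|\le T_k(t_*)\max_j|F(t_j)|,\qquad T_k(t_*)=\cosh(ku)\le|\calA|^{1/4}.
\]
It follows that $\pi^i(a^*|s)\le\sqrt{|\calA|}\max_jF(t_j)^2\le1-\pi^i(a^*|s)$, so $\pi^i(a^*|s)\le1/2$ in every state. The error is thus at least
\[
\frac H2\cdot\frac{t_*-1}{t_*+1}=\frac H2\tanh^2\frac u2\ge\frac{Hu^2}{10}.\qedhere
\]
\end{proof}

\section{Proofs of technical lemmas}\label{sec:lemmas}
\subsection{Proofs of Lemmas~\ref{lem:pdl} and~\ref{lem:w}}
Let $P^\pi$ be the state transition matrix of $\pi$, and let $G^\pi=(I-\gamma P^\pi)^{-1}$. Then $w^\pi(s)=\sum_{s'}\mu(s')G^\pi(s',s)$, and so
\begin{equation}\label{eq:green}
0\le G^\pi(s',s)\le w^\pi(s)/\tmu .
\end{equation}
The Bellman equation gives $V^{\pi'}-V^\pi=G^{\pi'}\phi$. Together with \eqref{eq:green}, this proves Lemma~\ref{lem:pdl}.

Along a path $\theta(t)$, differentiation gives $\dot w^{\mathsf T}=\gamma w^{\mathsf T}\dot P^\pi G^\pi$. Row $s'$ of $\dot P^\pi$ has $\ell_1$ norm at most $\sum_a|2\theta_{s',a}\dot\theta_{s',a}|\le2\|\dot\theta\|$. By \eqref{eq:green} and $\sum_{s'}w(s')=H$, we get $|\dot w(s)|\le2\chi\|\dot\theta\|\,w(s)$. Integrating proves Lemma~\ref{lem:w}.\qed

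\subsection{Proof of Lemma~\ref{lem:energy}}
Between resets, the algorithm is a Verlet-type integrator, and near-conservation of the total energy by such schemes is classical \cite{HLW}. We need a version for each state, with errors controlled by the distance travelled. Write $A_s^k=A^k(s,\cdot)$ and define
\[
\phi_s(t)=\sum_a\theta_{s,a}(t)^2A^0(s,a),\qquad D_k=\|V^k-V^0\|_\infty,\qquad y_k=\eta\tmu D_k .
\]
Then $\phi_s(0)=0$, $\|A^k-A^0\|_\infty\le2D_k$ and $\eta HD_k=\chi y_k$. By Lemma~\ref{lem:pdl},
\begin{equation}\label{eq:pdl}
V^t(\mu)-V^0(\mu)=\sum_sw^t(s)\phi_s(t),\qquad y_k\le\sum_s\eta w^k(s)|\phi_s(k)|.
\end{equation}

\paragraph{Step 1: the path is short.}
Let $k\ge1$ be admissible and put $u=\theta^k-\theta^0$. Then $\|u\|<B$, $h_{k-1}<B$, and $w^k\le2w^0$ by Lemma~\ref{lem:w}. Expanding the square in $\phi_s$ gives
\[
w^0(s)|\phi_s(k)|\le\|g_s^0\|\|u_s\|+H^2\|u_s\|^2 .
\]
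Since $\eta\|g^0\|=h_0<B$, it follows from \eqref{eq:pdl} that $y_k\le3B^2$. Also
\[
\|g_s^k\|\le4w^0(s)\big(\|A_s^0\odot\theta_s^0\|+H\|u_s\|+2D_k\big)\le2\|g_s^0\|+4H^2\|u_s\|+8w^0(s)D_k .
\]
Hence $\eta\|g^k\|\le2B+B+24\chi B^2\le4B$, and $h_k\le h_{k-1}+\eta\|g^k\|\le5B$.

Thus $L_{k+1}\le6B$ for every admissible $k$. By Lemma~\ref{lem:w}, $w^t(s)/w^{t'}(s)\le2$ for $t,t'\in[0,k+1]$, and
\begin{equation}\label{eq:wvar}
|w^t(s)/w^{t'}(s)-1|\le4\chi h_k\qquad\text{for }t,t'\in[k,k+1].
\end{equation}

\paragraph{Step 2: the energy of one state.}
Fix $s$. Write $\phi=\phi_s$, $w^k=w^k(s)$ and $\omega_k=\|v_s^k\|$, with $\omega_{-1}=0$, so that $\|p_s^k\|=\omega_{k-1}$. On $(k,k+1)$ we have $\ddot\theta_s=-\omega_k^2\theta_s$. Therefore
\[
\phi'=2\langle A_s^0\odot\theta_s,\dot\theta_s\rangle,\qquad|\phi''|\le4H\omega_k^2,\qquad|\phi'''|=4\omega_k^2|\phi'|\le8H\omega_k^3 .
\]
Since $v_s^k-p_s^k=2\eta w^kA_s^k\odot\theta_s^k$, every vector $u$ satisfies
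\begin{equation}\label{eq:kick}
2\langle A_s^0\odot\theta_s^k,u\rangle=\frac{\langle v_s^k-p_s^k,u\rangle}{\eta w^k}+O(D_k\|u\|).
\end{equation}
Put $F_k=\phi(k)+\frac12\phi'(k+)$, with $F_{-1}=0$ and $\phi'(0-)=0$. The trapezoidal rule on $[k-1,k]$, followed by \eqref{eq:kick} with $u=v_s^k+p_s^k$, gives
\begin{align*}
F_k-F_{k-1}&=\tfrac12\big(\phi'(k+)+\phi'(k-)\big)+O(H\omega_{k-1}^3)\\
&=\frac{\omega_k^2-\omega_{k-1}^2}{2\eta w^k}+O\big(D_k(\omega_k+\omega_{k-1})+H\omega_{k-1}^3\big).
\end{align*}
This also holds for $k=0$. Summation by parts and \eqref{eq:wvar} give
\[
w^k\sum_{i\le k}\frac{\omega_i^2-\omega_{i-1}^2}{w^i}
=\omega_k^2+\sum_{i<k}\omega_i^2\Big(\frac{w^k}{w^i}-\frac{w^k}{w^{i+1}}\Big)
=\omega_k^2+O\Big(\chi\sum_{i<k}\omega_i^2h_i\Big).
\]
Now add the increments $F_i-F_{i-1}$ for $i\le k$, multiply by $\eta w^k$, and sum over the states, using $\sum_s\omega_i^2=h_i^2$ and $\sum_sw^k=H$. With
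\[
S_k=\chi R_k+\chi\sum_{i\le k}y_i(h_i+h_{i-1}),
\]
we obtain the first of the two bounds
\begin{equation}\label{eq:two}
\sum_s\big|\eta w^kF_k-\tfrac12\omega_k^2\big|\le CS_k,\qquad
\sum_s\big|\eta w^k\phi'(k+)-\langle v_s^k-p_s^k,v_s^k\rangle\big|\le CS_k .
\end{equation}
The second follows from \eqref{eq:kick} with $u=v_s^k$.

\paragraph{Step 3: proof of (b).}
Since $\phi(k)=F_k-\frac12\phi'(k+)$, the bounds \eqref{eq:two} give $\sum_s|\eta w^k\phi(k)-\frac12\langle p_s^k,v_s^k\rangle|\le CS_k$. By \eqref{eq:pdl},
\[
y_k\le h_kh_{k-1}+CS_k .
\]
Insert this bound, for each $i\le k$, into the definition of $S_k$. We have $S_i\le S_k$, $\sum_{i\le k}(h_i+h_{i-1})\le12B$ and $h_ih_{i-1}(h_i+h_{i-1})\le h_i^3+h_{i-1}^3$. Therefore $S_k\le3\chi R_k+C\chi BS_k$. For small $c_0$ this gives $S_k\le6\chi R_k$, and (b) follows.

\paragraph{Step 4: proof of (c).}
By Taylor's theorem, $|\phi(k+\sigma)-F_k-(\sigma-\frac12)\phi'(k+)|\le2H\sigma^2\omega_k^2$. Since $2\eta w^kH\le1/2$, the bounds \eqref{eq:two} yield
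\[
\sum_s\big|\eta w^k\phi(k+\sigma)-\tfrac12\omega_k^2-(\sigma-\tfrac12)\langle v_s^k-p_s^k,v_s^k\rangle\big|\le\tfrac12\sigma^2h_k^2+C\chi R_k .
\]
In particular $\sum_s\eta w^k|\phi(k+\sigma)|\le C(h_k^2+h_kh_{k-1}+\chi R_k)$. By \eqref{eq:wvar}, replacing $w^k$ with $w^{k+\sigma}$ adds an error of at most $4\chi h_k$ times this sum, which is $O(\chi R_k)$. Now (c) follows from \eqref{eq:pdl}.

\paragraph{Step 5: proof of (a).}
Averaging (c) over $\sigma$ gives
\begin{equation}\label{eq:avg}
\eta\int_0^1\big(V^{k+\sigma}(\mu)-V^0(\mu)\big)\,d\sigma\ge\tfrac13h_k^2-C\chi R_k .
\end{equation}
The left side is at most $\eta E=m^2$. Let $\bar h=\max_{i\le k}h_i$ and apply \eqref{eq:avg} at an index $i$ attaining this maximum. Since $R_i\le6B\bar h^2$, we get $m^2\ge(\frac13-C\chi B)\bar h^2\ge\bar h^2/4$. Together with Step 1, this proves (a).\qed

\subsection{Proof of Lemma~\ref{lem:osc}}
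By \eqref{eq:pert}, $e_k\le2\zeta$ for each $k$.

\paragraph{Case 1: $q_0\ge10^4\zeta^2$.}
We show that $x$ grows exponentially. Put $\nu=\sqrt{q_0}$, so that $100\zeta\le\nu\le1$, and let $y_k=\dot x(k-)/x(k)$. We prove by induction that $x>0$ on $[0,k]$ and
\begin{equation}\label{eq:ric}
y_k\ge\min\{k\nu^2/4,\ \nu/8\}-3\zeta .
\end{equation}
This holds for $k=0$. If it holds up to $k$, then $u=y_k+q_k\ge-5\zeta$, and so
\[
x(k+\sigma)=x(k)\Big(\cos(\omega_k\sigma)+u\,\frac{\sin(\omega_k\sigma)}{\omega_k}\Big)>0\qquad\text{for }\sigma\in[0,1].
\]
With $\kappa=\tan\omega_k/\omega_k\in[1,1.1]$,
\[
y_{k+1}=\frac{u-\kappa\omega_k^2}{1+\kappa u}=u-\frac{\kappa(u^2+\omega_k^2)}{1+\kappa u}.
\]
This expression increases with $u$, so we may replace $u$ by $u'=\min\{u,\nu/4\}\in[-5\zeta,\nu/4]$. We get
\[
y_{k+1}\ge u'-\nu^2/8-2\omega_k^2\ge\min\{y_k+\nu^2/2,\ \nu/8\}-2e_k .
\]
Unrolling this recursion shows that $y_{k+1}$ is at least the smallest of the numbers
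\[
(k+1)\frac{\nu^2}2-2\sum_{j=0}^ke_j\qquad\text{and}\qquad\frac\nu8+(k-i)\frac{\nu^2}2-2\sum_{j=i}^ke_j\quad(0\le i\le k).
\]
By \eqref{eq:pert} and $2\zeta^2\le\min\{\nu^2/4,\zeta\}$, this proves \eqref{eq:ric} for $k+1$.

On $(k,k+1)$ the ratio $\dot x/x$ is nonincreasing, so it is at least $y_{k+1}$. Thus it is always at least $-3\zeta$, and it is at least $\nu/12$ for $t\ge1/(2\nu)$. Hence $\log x(t)\ge\nu t/12-1$, and the lemma holds for any $C_1\ge1$.

\paragraph{Case 2: $q_0<10^4\zeta^2$.}
We show that the amplitude of $x$ decays slowly and that $x$ spends little time near its zeros. Put $\nu^2=\max\{-q_0,\zeta^2\}$. Then $\zeta\le\nu\le1$, $|q_0|\le C\nu^2$ and $|q_0+\nu^2|\le C\zeta^2$.

Let $X(t)=(x(t),\dot x(t)/\nu)$. Then $X((k+1)-)=M_kX(k-)$, and we compare $M_k$ with a fixed matrix $M$:
\[
M_k=\begin{pmatrix}\cos\omega_k&\nu\frac{\sin\omega_k}{\omega_k}\\[2pt]-\frac{\omega_k\sin\omega_k}\nu&\cos\omega_k\end{pmatrix}
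\begin{pmatrix}1&0\\ \frac{q_k}\nu&1\end{pmatrix},\qquad
M=\begin{pmatrix}1&\nu\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-\nu&1\end{pmatrix}.
\]
All four factors have bounded entries, and $\|M_k-M\|\le C(e_k+\zeta^2)/\nu$. Direct substitution shows that $M$ preserves the norm $\|(x,y)\|_*^2=x^2-\nu xy+y^2$, which is within a constant factor of the Euclidean norm. A $2\times2$ matrix of determinant one has the same operator norm as its inverse, for any inner product. Therefore
\[
\|M_k^{-1}\|_*=\|M_k\|_*\le\exp\{C(e_k+\zeta^2)/\nu\}.
\]
By \eqref{eq:pert}, $\sum_{i<k}(e_i+\zeta^2)/\nu\le1+2\zeta k$. The map from $X(k-)$ to $X(k+\sigma)$ also has determinant one and bounded entries. We conclude that
\begin{equation}\label{eq:amp}
\|X(t)\|^{-1}\le Ce^{C\zeta t}.
\end{equation}

Now introduce the Pr\"ufer angle $\psi$ by $X=\|X\|(\sin\psi,\cos\psi)$, and let $\Psi=\int_0^\psi|\sin u|^{-1/2}du$. On $(k,k+1)$,
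\[
\dot\psi=\nu\cos^2\psi+\frac{\omega_k^2}\nu\sin^2\psi\ge0 .
\]
At time $k$, follow the jump of $\dot x$ along the segment $\dot x(k-)+\vartheta q_kx(k)$, $\vartheta\in[0,1]$. On this segment $d\psi/d\vartheta=-(q_k/\nu)\sin^2\psi$. So the jumps of both $\psi$ and $\Psi$ are at most $|q_k|/\nu$ in size. For an integer $T\le N$, condition \eqref{eq:pert} gives
\[
\sum_{k<T}\frac{|q_k|+\omega_k^2}\nu\le C(1+\nu T).
\]
Hence $\psi$ changes by at most $C(1+\nu T)$ on $[0,T)$. The same is true of $\Psi$, because $|\sin u|^{-1/2}$ is periodic and locally integrable. Removing the jumps of $\Psi$, we obtain
\[
\int_0^T\nu\cos^2\psi\,|\sin\psi|^{-1/2}dt\le C(1+\nu T).
\]
Since $|\sin\psi|^{-1/2}\le1+\cos^2\psi\,|\sin\psi|^{-1/2}$ and $\nu\ge\zeta$, it follows that $\int_0^T|\sin\psi|^{-1/2}dt\le C(T+1/\zeta)$. Integration by parts then gives
\[
\int_0^Ne^{-\zeta t}|\sin\psi|^{-1/2}dt\le C/\zeta .
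\]
Finally, $|x|=\|X\||\sin\psi|$ and $\sqrt{(q_0)_+}\le100\zeta$. With \eqref{eq:amp}, this proves the lemma for a large enough $C_1$.\qed

\subsection{Proof of Lemma~\ref{lem:pot}}
Let $x_s(t)=\theta_{s,a_s^*}(t)/\theta^0_{s,a_s^*}$. It solves \eqref{eq:osc} with $\omega_k=\|v_s^k\|$ and $q_k(s)=2\eta w^k(s)A^k(s,a_s^*)$, and $|q_0(s)|\le1/2$.

Suppose first that $h_0\ge B$. Then only $k=0$ is admissible and $z=m\le1/2$. Since $\omega_0\le2\eta H^2\le1/2$, we have $x_s(\sigma)\ge\cos\frac12-\frac12\ge\frac13$. So $W$ grows by a factor of at most $\sqrt3$, and the lemma holds.

From now on assume $h_0<B$. The number $A^0(s,a_s^*)$ is the difference of $V^*(s)-V^0(s)$ and $Q^*(s,a_s^*)-Q^0(s,a_s^*)$. Both lie in $[0,E/\tmu]$, so $|A^0(s,a_s^*)|\le E/\tmu$. For admissible $k$, Lemma~\ref{lem:w} and Lemma~\ref{lem:energy}(a),(b) give
\begin{align*}
|q_k(s)-q_0(s)|+\omega_k^2&\le2\eta|w^k(s)-w^0(s)|\frac E\tmu+4\eta w^k(s)\|V^k-V^0\|_\infty+h_k^2\\
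&\le C_2\frac{w^0(s)}\tmu\big(mh_k+\chi Bm^2\big),
\end{align*}
where $C_2\ge1$. Define $\zeta_s>0$ by
\[
\zeta_s^2=C_2\frac{w^0(s)}\tmu\chi Bm^2,\qquad\text{so that}\qquad\sqrt B\,m\le\zeta_s\le\sqrt{C_2B}\,\chi m .
\]
The admissible speeds sum to at most $6B$. So the sum in \eqref{eq:pert} is at most $6\zeta_s^2/(\chi m)+\zeta_s^2|I|$. For small $c_0$ we have $6\zeta_s\le\chi m$ and $\zeta_s\le1/10$. Thus Lemma~\ref{lem:osc} applies, with $N$ the number of admissible indices:
\begin{equation}\label{eq:int}
\int_0^Ne^{\Lambda_st}|x_s(t)|^{-1/2}dt\le\frac C{\sqrt B\,m},\qquad
\Lambda_s=\tfrac1{24}\sqrt{q_0(s)_+}-C_1\zeta_s .
\end{equation}

We next show that growth outweighs decay on average over the states. By Lemma~\ref{lem:pdl}, $E=\sum_sw^{\pi^*}(s)A^0(s,a_s^*)$. Therefore
\[
\sum_s\alpha_s\sqrt{q_0(s)_+}\ge\Big(\sum_s\alpha_s^2\,q_0(s)_+\Big)^{1/2}\ge\Big(\frac{2\eta\tmu E}{H|\calS|}\Big)^{1/2}=\frac{\sqrt2\,m}{\sqrt{\chi|\calS|}} .
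\]
On the other hand, the Cauchy--Schwarz inequality and $B\le c_0\chi^{-3}$ give
\[
\sum_s\alpha_s\zeta_s\le\Big(\frac1{|\calS|}\sum_s\zeta_s^2\Big)^{1/2}=\Big(\frac{C_2\chi^2Bm^2}{|\calS|}\Big)^{1/2}\le\frac{\sqrt{C_2c_0}\,m}{\sqrt{\chi|\calS|}} .
\]
Since $|\calS|\le\chi$, for small $c_0$ we obtain
\begin{equation}\label{eq:Lambda}
\sum_s\alpha_s\Lambda_s\ge\frac m{24\chi}.
\end{equation}

In particular some $\Lambda_s$ is positive. As $x_s$ is bounded, \eqref{eq:int} forces $N<\infty$. By \eqref{eq:law} and Lemma~\ref{lem:energy}(a), the density of $\tau$ is at most $2m/B$. So \eqref{eq:int} gives $\E\{e^{\Lambda_s\tau}|x_s(\tau)|^{-1/2}\}\le CB^{-3/2}$ for every $s$. By \eqref{eq:Lambda} and H\"older's inequality with $\sum_s\alpha_s\le1$,
\[
\E\Big\{e^{m\tau/(24\chi)}\frac{W(\theta(\tau))}{W(\theta^0)}\Big\}\le\prod_s\Big(\E\big\{e^{\Lambda_s\tau}|x_s(\tau)|^{-1/2}\big\}\Big)^{\alpha_s}\le CB^{-3/2}.
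\]
Since $z\le m\tau+1/2$, the lemma follows for small $c_0$.\qed

\subsection{Proof of Lemma~\ref{lem:imp}}
Suppose first that $h_0\ge B$, so that $n=0$. Let $\phi_s$ be as in the proof of Lemma~\ref{lem:energy}. On $(0,1)$,
\[
|\phi_s''|\le4H\|v_s^0\|^2\le\frac{\|v_s^0\|^2}{\eta w^0(s)}=\phi_s'(0+).
\]
Hence $\phi_s(\sigma)\ge\sigma\|v_s^0\|^2/(2\eta w^0(s))$. Since $w^\sigma(s)\ge\tmu\ge w^0(s)/\chi$, Lemma~\ref{lem:pdl} gives
\[
1\ge\xi\ge\frac{\sigma h_0^2}{2\chi m^2}\ge\frac{2\sigma B^2}\chi .
\]
Thus $\xi^2\le\xi$ and $\E\xi\ge B^2/\chi\ge B^2/Z^2$, which proves all the claims.

Now assume $h_0<B$. By Lemma~\ref{lem:energy}(a),(c), for admissible $k$ and $\sigma\in[0,1]$,
\begin{equation}\label{eq:size}
\frac{|V^{k+\sigma}(\mu)-V^0(\mu)|}{E}\le C\Big(\frac{h_k}m+\frac{\chi R_k}{m^2}\Big),\qquad\frac{h_k}m\le2,\qquad\frac{\chi R_k}{m^2}\le1 .
\end{equation}
So every iterate of the epoch has error at most $CE$.

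If $i<n$, then $i+1$ is admissible and $f_i=h_i/B$. Hence $\sum_{i<n}h_i^3\le B\sum_if_ih_i^2=B\,\E h_n^2$. Also $h_n^3\le5Bh_n^2$, and so
\[
\E R_n\le6B\,\E h_n^2 .
\]
This is where resetting by distance matters: it makes the accumulated energy error small compared with the mean kinetic energy at the reset. Since $\sigma$ is independent of $n$, \eqref{eq:avg} and \eqref{eq:size} now give
\[
\E\xi\ge\frac{\E h_n^2}{4m^2},\qquad\E\xi^2\le\frac{C\,\E\{h_n^2+\chi R_n\}}{m^2}\le C\,\E\xi .
\]

Finally, suppose $\PP\{z\le Z\}\ge1/2$ and let $T=\lfloor Z/m\rfloor$. Then $\sum_{k<T}f_k\ge1/2$. Since $h_k\ge Bf_k$, Jensen's inequality gives
\[
\E h_n^2\ge B^2\sum_{k<T}f_k^3\ge\frac{B^2}{8T^2}\ge\frac{B^2m^2}{8Z^2}.
\]
Therefore $\E\xi\ge B^2/(32Z^2)$.\qed

\section{Discussion}\label{sec:disc}
Under the Hadamard parameterization, momentum with random resets replaces the trajectory-dependent factor $1/\lambda$ by a logarithmic dependence on the initial policy. It also improves the rate from $1/k$ to $\log^2(|\calA|k)/k^2$, which no span method can beat on large action sets.

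Several questions remain. The dependence on the horizon and on $\tmu$ is a polynomial of high degree, far from the lower bound. The proof uses random resets and does not cover the heavy ball with a predetermined momentum schedule. Finally, we have assumed exact gradients and tabular policies. An extension to sampling or to shared parameters would need a substitute for the statewise energy balance.

\end{document}
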